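# Conic Decomposition in the Binary Order: Convergence Without Scaling, and a Nearly Optimal Rate With Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $C$ be the closed cone generated by unit vectors $a_1,a_2,\ldots$ of a real Hilbert space. Barzilai and Ben-Tal obtained the projection $z^*$ of a vector on $C$ by correcting one coefficient at a time, in the binary order $1,2,1,3,1,2,1,4,\ldots$, and scaling the partial sum after each correction. We show that any or all of the scaling steps can be omitted without loss of strong convergence. Thus $z^*$ has a Fourier-type expansion in the generators themselves, taken with repetitions. The proof applies to Dykstra's algorithm for countably many closed convex sets with a common point, under nearly periodic ("balanced") orders that use $O(\log t)$ sets in the first $t$ iterations.

For the original algorithm, with all scaling steps kept, we prove an error bound valid for every system of generators. Its weights are optimal up to a power of the index.

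**Key Words:** Conic decomposition, Fourier series, Dykstra's algorithm, Hildreth's method, Rate of convergence.

## 1. Introduction

The projection of an element $b$ of a real Hilbert space $H$ on a closed subspace is the sum of a Fourier series, once an orthonormal basis of the subspace is available. For a closed convex cone $C$, with polar $C^*=\{y:(y,z)\le0\ \ \forall z\in C\}$, Moreau's theorem [14] gives a unique decomposition

$$b=z^*+y^*,\qquad z^*\in C,\qquad y^*\in C^*,\qquad (z^*,y^*)=0. \tag{1.1}$$

Suppose that $C$ is the closed convex cone generated by unit vectors $a_1,a_2,\ldots$. Orthogonalizing these vectors would change the cone. Moreover, $z^*$ need not be the sum of any series $\sum\beta_ia_i$ [1, Example 1.2].

Put $\phi(t)=i$ when $t$ is an odd multiple of $2^{i-1}$, and call $\phi$ the *binary order*. The CD Algorithm of Barzilai and Ben-Tal [1] alternates a step along $a_{\phi(t)}$ with a step along the current partial sum. We call the latter a *scaling step*. Their main result, Theorem 4.1 of [1], is that the resulting series converges strongly to $z^*$. The scaling steps supply the orthogonality relation in their proof, and they bring directions other than the $a_i$ into the series. No rate is given.

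Without scaling one obtains Hildreth's method [10], a special case of Dykstra's algorithm [4]. Boyle and Dykstra [2] proved strong convergence for finitely many convex sets in cyclic order, and Park [15] gives recent sharp estimates in that setting. Hundal and Deutsch [11] gave extensions to infinitely many sets and to random orders. We know [11] only from its abstract, and do not claim that our results contain theirs. Outer approximation methods with countably many constraints are treated by Combettes [3].

The closest result known to us for the binary order is due to Eskandari and Moslehian [5, Remark 3.2]. They prove strong convergence without scaling for projections on *subspaces*. Their argument uses the selfadjointness of palindromic products of linear projections, which is not available for cones.

Rates for infinite systems are known when the next direction is chosen greedily or at random; see Petrova [16], Locatello et al. [13], and Griebel and Oswald [7, 8]. These results do not cover a prescribed order such as $\phi$.

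This paper strengthens the theorem of [1] in two ways. First, the scaling steps are unnecessary. For every $b$ and every system $\{a_i\}$,

$$z^*=\sum_{t=1}^\infty c_ta_{\phi(t)},\qquad c_t=\max\Big\{\Big(b-\sum_{s<t}c_sa_{\phi(s)},\,a_{\phi(t)}\Big),\ -\sum_{s<t,\ \phi(s)=\phi(t)}c_s\Big\}. \tag{1.2}$$

All partial sums lie in $C$, and $\sum c_t^2\le\|z^*\|^2$. This is a special case of Theorem 4.1 below, which also covers general convex sets and a class of orders with no symmetry.

Second, let $z_t$ be the partial sum of the original CD Algorithm after $t$ pairs of steps. Theorem 4.2 gives, for every finite sum $u=\sum\beta_ia_i$ with $\beta_i\ge0$,

$$\|z_t-z^*\|^2\le2\big(\|b-u\|^2-\|y^*\|^2\big)+\frac{\gamma}{t}\Big(\sum_i i^{5/2}2^{i/2}\beta_i\Big)^2, \tag{1.3}$$

where $\gamma$ is an absolute constant. The factor $2^{i/2}$ is needed even for orthonormal generators.

Both results rest on one observation. Consecutive uses of $a_i$ are $2^i$ iterations apart, but only about $i$ different generators are used in between. If the squared displacement over this interval is compared with the decrease of the objective, the triangle inequality loses a factor $2^i$. Convexity reduces the loss to a power of $i$.

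These estimates are proved in section 3 and applied in section 4. Section 5 gives a sharper rate for subspaces. Section 6 shows that scaling cannot be omitted for all orders with bounded gaps.

## 2. The Conic Decomposition Algorithm

Let $\{K_i\}$ be a countable family of closed convex subsets of $H$ containing the origin. Put

$$K=\bigcap_iK_i,\qquad y^*=P_K(b),\qquad z^*=b-y^*,$$

where $P$ denotes the nearest point projection.

In the *conic case*, $K_i=C_i^*$ for closed convex cones $C_i$, and $C$ is the closure of the set of finite sums $\sum u_i$ with $u_i\in C_i$. Then $K=C^*$, and $(z^*,y^*)$ is the pair (1.1).

An *order* is a sequence $\sigma(1),\sigma(2),\ldots$ in which every index occurs infinitely often.

**The Algorithm.** Start with $x_j^0=0$ for all $j$, $z_0=0$ and $y_0=b$. Iteration $t\ge1$, with $i=\sigma(t)$, has two steps.

*Projection step.* Compute

$$y_t'=P_{K_i}(y_{t-1}+x_i^{t-1}),\qquad \Delta_t=y_{t-1}-y_t',\qquad z_t'=z_{t-1}+\Delta_t. \tag{2.1}$$

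*Scaling step* (optional, and allowed only in the conic case). If the step is executed and $z_t'\ne0$, put $\lambda_t=(b,z_t')/\|z_t'\|^2$. Otherwise put $\lambda_t=1$.

The new iterates are

$$x_i^t=\lambda_t(x_i^{t-1}+\Delta_t),\qquad x_j^t=\lambda_tx_j^{t-1}\ \ (j\ne i),\qquad z_t=\lambda_tz_t',\qquad y_t=b-z_t. \tag{2.2}$$

Thus $z_t=\sum_jx_j^t$, and only indices that have already occurred contribute to this sum.

We call an order *balanced* if there are numbers $\kappa\ge1$ and $w_i>0$ such that, for every $i$:

- the first occurrence of $i$ is at a time not less than $w_i$;
- consecutive occurrences of $i$ are at least $w_i$ and at most $\kappa w_i$ apart.

Let $m(t)$ be the number of distinct indices among $\sigma(1),\ldots,\sigma(t)$. For each of them, let $\tau_i(t)$ be its last occurrence up to time $t$. For a balanced order,

$$t-\tau_i(t)<\kappa w_i,\qquad \tau_i(t)>\frac{t}{1+\kappa}. \tag{2.3}$$

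The second inequality follows from the first, since $w_i\le\tau_i(t)$.

### 2.1 Remarks

(a) Let $C_i$ be the ray through $a_i$, and write $x_i^t=\xi_i^ta_i$. Then $\Delta_t=c_ta_i$, with $c_t=\max\{(y_{t-1},a_i),-\xi_i^{t-1}\}$. For $\sigma=\phi$ with every scaling step executed, our iteration $t$ consists of iterations $2t-1$ and $2t$ of [1]. With no scaling step executed, it produces the series (1.2).

(b) Without scaling, (2.1)–(2.2) is Dykstra's algorithm. That algorithm commutes with translations, so it suffices that the $K_i$ have some common point.

(c) The binary order is balanced, with $w_i=2^{i-1}$ and $\kappa=2$. It has $m(2^n)=n+1$.

## 3. Properties of the Algorithm

Let $h_i(x)=\sup_{v\in K_i}(x,v)$, and define

$$F_t=\|y_t\|^2+2\sum_ih_i(x_i^t),\qquad F^*=\|b\|^2-\|z^*\|^2,\qquad \delta_t=F_{t-1}-F_t.$$

This is the usual dual objective for Dykstra's algorithm; see Gaffke and Mathar [6] and Han [9]. The first lemma collects standard facts.

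**Lemma 3.1.** *Let $i=\sigma(t)$ and $x'=x_i^{t-1}+\Delta_t$. Then*

$$y_t'\in K_i,\qquad h_i(x')=(x',y_t'), \tag{3.1}$$

$$\delta_t\ge\|\Delta_t\|^2+\|y_t-y_t'\|^2, \tag{3.2}$$

$$F_t-F^*\ge\|z_t-z^*\|^2,\qquad \sum_{s=1}^\infty\delta_s\le\|z^*\|^2. \tag{3.3}$$

*In the conic case, $\lambda_t>0$, $x_j^t\in C_j$ for all $j$, $F_t=\|y_t\|^2$, $F^*=\|y^*\|^2$, and*

$$(y_t',x')=0,\qquad (y_t',\Delta_t)\le\delta_t/2. \tag{3.4}$$

*Also $(y_t,z_t)=0$ whenever the scaling step is executed. Finally, if the order is balanced, then*

$$\lim_{t\to\infty}\|y_t-y'_{\tau_j(t)}\|=0\ \text{ for each fixed }j,\qquad \liminf_{t\to\infty}\|z_t\|\ge\|z^*\|. \tag{3.5}$$

*Proof.* By (2.1), $x'$ is an outer normal to $K_i$ at $y_t'$, which is (3.1). The projection step therefore lowers the objective by

$$\|\Delta_t\|^2+2(y_t',\Delta_t)+2h_i(x_i^{t-1})-2h_i(x')=\|\Delta_t\|^2+2\big[h_i(x_i^{t-1})-(x_i^{t-1},y_t')\big]\ge\|\Delta_t\|^2.$$

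In the conic case $h_j$ is zero on $C_j$ and infinite elsewhere. Hence $x'\in C_i$ and $(y_t',x')=0$. Arguing by induction on $t$, we have $\|b-z_t'\|\le\|b\|$. This gives $\lambda_t\ge1/2$, and so $x_j^t\in C_j$.

An executed scaling step replaces $z_t'$ by the orthogonal projection of $b$ on the span of $z_t'$. It thus gives $(y_t,z_t)=0$ and lowers the objective by $\|y_t-y_t'\|^2$. This proves (3.2) and (3.4). The identity $F^*=\|y^*\|^2$ follows from (1.1).

In general, $h_j(x)\ge(x,y^*)$, and so

$$F_t\ge\|b-z_t\|^2+2(z_t,b-z^*)=F^*+\|z_t-z^*\|^2.$$

Since $F_0=\|b\|^2$, (3.3) follows.

In particular $\delta_t\to0$, and the first part of (3.5) follows from (2.3) and (3.2). Every weak cluster point of the bounded sequence $\{y_t\}$ therefore lies in $K$. Weak lower semicontinuity of the norm gives $\liminf\|b-y_t\|\ge\operatorname{dist}(b,K)=\|z^*\|$. □

The next lemma is the main estimate. The triangle inequality would give it with the number of iterations, $t-s$, in place of $2\kappa q_s$.

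**Lemma 3.2.** *Let the order be balanced, and suppose that no scaling step is executed after iteration $r$. Let $t>r$ and $\varepsilon\ge0$ satisfy*

$$F_s-F_t\le\varepsilon(t-s),\qquad r\le s\le t. \tag{3.6}$$

*Let $q_s$ be the number of distinct indices among $\sigma(s+1),\ldots,\sigma(t)$. Then*

$$\|y_s-y_t\|^2\le2\kappa\,q_s\,\varepsilon(t-s),\qquad r\le s\le t. \tag{3.7}$$

*Proof.* We use downward induction on $s$, the case $s=t$ being trivial. Let $s<t$, $L=t-s$, $q=q_s$ and $\tau_i=\tau_i(t)$. All sums below run over the $q$ indices occurring in $(s,t]$.

For these indices $x_i^t=x_i^{\tau_i}$ and $y_{\tau_i}=y'_{\tau_i}$. By (3.1),

$$(y_{\tau_i},x_i^s-x_i^t)\le h_i(x_i^s)-h_i(x_i^t).$$

Consequently

$$\begin{aligned}\|y_s-y_t\|^2&=\|y_s\|^2-\|y_t\|^2+2\sum_i(y_t,x_i^s-x_i^t)\\&\le F_s-F_t+2\sum_i\|y_t-y_{\tau_i}\|\,\|x_i^t-x_i^s\|.\end{aligned} \tag{3.8}$$

Let $N_i$ be the number of occurrences of $i$ in $(s,t]$. The vector $x_i^t-x_i^s$ is the sum of the corresponding $N_i$ increments $\Delta_j$. By the Cauchy–Schwarz inequality, (3.2) and (3.6),

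$$\sum_i\frac{\|x_i^t-x_i^s\|^2}{N_i}\le\sum_{s<j\le t}\|\Delta_j\|^2\le\varepsilon L. \tag{3.9}$$

Since $L\ge(t-\tau_i)+(N_i-1)w_i$ and $t-\tau_i<\kappa w_i$, we have

$$N_i(t-\tau_i)\le\kappa L.$$

An index $j$ occurs in $(\tau_i,t]$ exactly when $\tau_j>\tau_i$. Hence the numbers $q_{\tau_i}$ are $0,1,\ldots,q-1$ in some order. The induction hypothesis, applied at each $\tau_i>s$, gives

$$\sum_iN_i\|y_t-y_{\tau_i}\|^2\le2\kappa^2\varepsilon L\sum_iq_{\tau_i}=\kappa^2\varepsilon L\,q(q-1). \tag{3.10}$$

Applying the Cauchy–Schwarz inequality in (3.8), and using (3.9) and (3.10), we obtain

$$\|y_s-y_t\|^2\le\varepsilon L\big(1+2\kappa\sqrt{q(q-1)}\big)\le\varepsilon L\big(1+\kappa(2q-1)\big)\le2\kappa q\,\varepsilon L.\qquad\square$$

We now show that the effect of a scaling step arises by itself along a subsequence. Looking for such a subsequence is the strategy of Boyle and Dykstra [2]. The times are selected by the device of F. Riesz's rising sun lemma.

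**Lemma 3.3.** *Let the order be balanced, with*

$$\sum_{n=1}^\infty\frac1{m(2^n)}=\infty, \tag{3.11}$$

*and suppose that no scaling step is executed after iteration $t_0$. Put*

$$R_t=\sum_i\|x_i^t\|\,\|y_t-y'_{\tau_i(t)}\|,$$

*the sum being over the indices that occur up to time $t$. Then $\liminf_{t\to\infty}R_t=0$.*

*Proof.* Define

$$B_n=\sum_{s\le2^n}(s/2^n)^{1/2}\delta_s.$$

Interchanging the sums gives $\sum_nB_n\le4\sum_s\delta_s<\infty$. By (3.11),

$$\liminf_{n\to\infty}m(2^n)B_n=0. \tag{3.12}$$

*Step 1: choice of $t$.* Put

$$T=2^{n-1},\qquad r=\Big\lfloor\frac T{1+\kappa}\Big\rfloor,\qquad \varepsilon=\frac{F_r-F_{2T}}T,$$

with $n$ so large that $r\ge t_0$. For $s>r$ we have $s/(2T)>1/(2+2\kappa)\ge1/(4\kappa^2)$. Hence

$$\varepsilon T\le2\kappa B_n. \tag{3.13}$$

Let $t$ be the largest maximizer of $F_s+\varepsilon s$ over $r\le s\le2T$. Then (3.6) holds. Also $t>T$, because for $r\le s\le T$,

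$$F_s+\varepsilon s\le F_r+\varepsilon T=F_{2T}+2\varepsilon T.$$

By (2.3), every $\tau_i=\tau_i(t)$ exceeds $r$. With $m=m(2^n)$, Lemma 3.2 gives $\|y_t-y'_{\tau_i}\|^2\le2\kappa^2m\varepsilon w_i$. Therefore

$$\sum_i\frac{\|y_t-y'_{\tau_i}\|^2}{w_i}\le2\kappa^2m^2\varepsilon. \tag{3.14}$$

*Step 2: size of the $x_i^t$.* The $k$-th occurrence of $i$ is at a time not less than $kw_i$. Thus

$$\sum_{s\le t,\ \sigma(s)=i}s^{-1/2}\le\sum_{1\le k\le t/w_i}(kw_i)^{-1/2}\le\frac{2\sqrt t}{w_i}.$$

By the Cauchy–Schwarz inequality,

$$\|x_i^t-x_i^{t_0}\|^2\le\frac{2\sqrt t}{w_i}\sum_{s\le t,\ \sigma(s)=i}s^{1/2}\|\Delta_s\|^2.$$

Summing over $i$ and using $t\le2T$, we get

$$\sum_iw_i\|x_i^t-x_i^{t_0}\|^2\le4TB_n. \tag{3.15}$$

*Step 3: conclusion.* By (3.13)–(3.15) and the Cauchy–Schwarz inequality,

$$R_t\le4\kappa^{3/2}m(2^n)B_n+\sum_i\|x_i^{t_0}\|\,\|y_t-y'_{\tau_i(t)}\|.$$

The last sum involves a fixed finite set of indices, so it tends to zero by (3.5). The lemma follows from (3.12). □

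For the rate of the original algorithm we need a displacement estimate that allows scaling. The difficulty is that products of the $\lambda_t$ can be very large or very small.

A *block of order $n\ge0$* is a set $J=\{a,a+1,\ldots,a+2^n-1\}$, where $a\ge0$ is a multiple of $2^n$. Put

$$J^\circ=J\setminus\{a\},\qquad E(J)=\sum_{j\in J^\circ}\delta_j.$$

On $J^\circ$ the function $\phi$ takes each value $i\le n$ exactly $2^{n-i}$ times, and takes no other value. For $n\ge1$, the value $n$ is taken at the *centre* $a+2^{n-1}$. Let $\rho_i(r)$ be the centre of the block of order $i$ that contains $r$.

**Lemma 3.4.** *Consider the conic case, with $\sigma=\phi$ and every scaling step executed. If $J$ is a block of order $n\ge1$ and $r\in J$, then*

$$\|y_r-y'_{\rho_n(r)}\|\le84\,n^{5/2}E(J)^{1/2}. \tag{3.16}$$

*Proof.* Let $Z_n$ be the least nonnegative constant such that $\|y_r-y'_{\rho_n(r)}\|^2\le Z_nE(J)$ for all such $J$ and $r$. By (3.2) and the triangle inequality, $Z_n\le2^{n+1}$. Put

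$$W_n=2+2(Z_1+\cdots+Z_n)^{1/2}.$$

*Step 1: comparison with the time of least scale.* Let $\Lambda_t=\lambda_1\cdots\lambda_t$, with $\Lambda_0=1$. Let $\mu=\mu(J)$ minimize $\Lambda$ on $J$. For $r\in J$ put

$$v_i=x_i^\mu-\frac{\Lambda_\mu}{\Lambda_r}x_i^r.$$

By (2.2), $x_i^j/\Lambda_j$ changes only when $\phi(j)=i$, and it then changes by $\Delta_j/\Lambda_{j-1}$. So, up to sign, $v_i$ is a sum of terms $(\Lambda_\mu/\Lambda_{j-1})\Delta_j$ with $j\in J^\circ$ and $\phi(j)=i$. All the weights lie in $(0,1]$. Hence $v_i=0$ for $i>n$, and for $i\le n$,

$$\|v_i\|^2\le2^{n-i}E_i,\qquad\text{where }E_i=\sum_{j\in J^\circ,\ \phi(j)=i}\delta_j. \tag{3.17}$$

Let $i\le n$ and $\rho=\rho_i(r)$. We claim that

$$(y'_\rho,v_i)\le\delta_\rho/2. \tag{3.18}$$

First, $(y'_\rho,x_i^\mu)\le0$, since $y'_\rho\in C_i^*$. If $r\ge\rho$, then $x_i^r$ is a multiple of $x_i^{\rho-1}+\Delta_\rho$, which is orthogonal to $y'_\rho$ by (3.4). If $r<\rho$, then $x_i^r/\Lambda_r=x_i^{\rho-1}/\Lambda_{\rho-1}$, and (3.4) gives

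$$-\frac{\Lambda_\mu}{\Lambda_r}(y'_\rho,x_i^r)=\frac{\Lambda_\mu}{\Lambda_{\rho-1}}(y'_\rho,\Delta_\rho)\le\frac{\delta_\rho}2.$$

This proves (3.18).

The times $\rho_1(r),\ldots,\rho_n(r)$ are distinct elements of $J^\circ$, and $(y_r,z_r)=0$. By (3.17) and (3.18),

$$\begin{aligned}\|z_r-z_\mu\|^2&=F_\mu-F_r+2\sum_{i\le n}(y_r,v_i)\\&\le2E(J)+2\sum_{i\le n}(2^{n-i}E_i)^{1/2}\|y_r-y'_{\rho_i(r)}\|.\end{aligned} \tag{3.19}$$

*Step 2: averaging.* The block $J$ consists of $2^{n-i}$ blocks of order $i$, whose values of $E$ sum to at most $E(J)$. Thus

$$2^{-n}\sum_{r\in J}\|y_r-y'_{\rho_i(r)}\|^2\le Z_i\,2^{i-n}E(J). \tag{3.20}$$

Average (3.19) over $r\in J$. Since $\sum_iE_i=E(J)$, the Cauchy–Schwarz inequality yields

$$2^{-n}\sum_{r\in J}\|z_r-z_{\mu(J)}\|^2\le2E(J)+2\sum_{i\le n}\big(E_iZ_iE(J)\big)^{1/2}\le W_nE(J). \tag{3.21}$$

For a block of order zero the left side vanishes.

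*Step 3: return to a single time.* Let $\{r\}=J_0\subset J_1\subset\cdots\subset J_n=J$ be the blocks containing $r$. Use the triangle inequality in mean square over $J_{k-1}$, and apply (3.21) to $J_{k-1}$ and to $J_k$. Since $W_k$ is nondecreasing,

$$\|z_{\mu(J_{k-1})}-z_{\mu(J_k)}\|\le(1+\sqrt2)\big(W_nE(J)\big)^{1/2}.$$

Summation over $k$ shows that every $z_r$ with $r\in J$ is within $(1+\sqrt2)\,n\,(W_nE(J))^{1/2}$ of $z_{\mu(J)}$. Apply this to $r$ and to $\rho=\rho_n(r)$, and use $\|y_\rho-y'_\rho\|^2\le E(J)$. The result is

$$Z_n^{1/2}\le6nW_n^{1/2}.$$

This holds for every $n$, so $W_n\le2+12n^{3/2}W_n^{1/2}$. Hence $W_n^{1/2}\le14n^{3/2}$ and $Z_n^{1/2}\le84n^{5/2}$. □

## 4. Convergence of the Algorithm

The lemmas of section 3 now give the two main results.

**4.1 Convergence Theorem.** *Let the order be balanced and satisfy (3.11); in particular, it may be the binary order. Then $z_t\to z^*$ and $y_t\to y^*$ in norm in each of the following situations:*

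*(a) the conic case, with the scaling step executed at an arbitrary set of iterations, possibly empty;*

*(b) arbitrary closed convex sets $K_i$ with a common point, without scaling.*

*Proof.* In (b) we translate the common point to the origin. Since $F_t$ is nonincreasing, (3.3) shows that it suffices to prove $\liminf F_t\le F^*$.

Suppose first that infinitely many scaling steps are executed. This case is essentially that of [1]. At these iterations $(y_t,z_t)=0$, so

$$F_t-F^*=\|z^*\|^2-\|z_t\|^2,$$

and (3.5) gives the assertion.

Otherwise no scaling step is executed after some iteration $t_0$. By (2.3), for large $t$ every $\tau_i(t)$ exceeds $t_0$. Then (3.1) gives

$$\sum_ih_i(x_i^t)=\sum_i(x_i^t,y'_{\tau_i(t)})\le(z_t,y_t)+R_t.$$

Since $\|y_t\|^2+2(z_t,y_t)=\|b\|^2-\|z_t\|^2$, it follows that

$$F_t-F^*\le\|z^*\|^2-\|z_t\|^2+2R_t.$$

Lemma 3.3 and (3.5) complete the proof. □

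The expansion (1.2) is the case of rays without scaling. Its partial sums lie in $C$ by Lemma 3.1, and its Bessel inequality follows from (3.2) and (3.3).

**4.2 Rate Theorem.** *Consider the conic case, with $\sigma=\phi$ and every scaling step executed. For every finite sum $u=\sum u_i$ with $u_i\in C_i$, and every $t\ge1$,*

$$\|z_t-z^*\|^2\le\|y_t\|^2-\|y^*\|^2\le2\big(\|b-u\|^2-\|y^*\|^2\big)+\frac\gamma t\Big(\sum_ii^{5/2}2^{i/2}\|u_i\|\Big)^2, \tag{4.1}$$

*where $\gamma=8\cdot168^2$.*

*Proof.* The first inequality is (3.3). Put

$$e_t=\|y_t\|^2-\|y^*\|^2,\qquad g=\|b-u\|^2-\|y^*\|^2\ge0,\qquad U=\sum_ii^{5/2}2^{i/2}\|u_i\|.$$

For every $r\ge0$ we have $\|b-u\|^2\ge\|y_r\|^2+2(y_r,z_r-u)$ and $(y_r,z_r)=0$. Hence

$$e_r\le g+2\sum_i(y_r,u_i). \tag{4.2}$$

Also $(y^*,u_i)\le0$, so by (3.3),

$$(y_r,u_i)\le(y_r-y^*,u_i)\le e_r^{1/2}\|u_i\|. \tag{4.3}$$

For $r=0$ these give $e_0\le g+2Ue_0^{1/2}$, and therefore $e_0\le2g+4U^2$.

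Let $p\ge0$ and $\alpha_p=e_{2^p}$. The set $J=\{2^p,\ldots,2^{p+1}-1\}$ is a block of order $p$ with $E(J)\le\alpha_p$. On it, $\alpha_{p+1}\le e_r\le\alpha_p$.

For $i\le p$ we have $(y_r,u_i)\le\|y_r-y'_{\rho_i(r)}\|\,\|u_i\|$, because $y'_{\rho_i(r)}\in C_i^*$. By Lemma 3.4 and (3.20),

$$2^{-p}\sum_{r\in J}(y_r,u_i)\le84\,i^{5/2}\,(2^{i-p}\alpha_p)^{1/2}\|u_i\|.$$

For $i>p$ the same inequality follows from (4.3). Averaging (4.2) over $J$, with $A=168U$, we obtain

$$\alpha_{p+1}\le g+A(2^{-p}\alpha_p)^{1/2}\le g+\tfrac14\alpha_p+A^22^{-p}.$$

Since $\alpha_0\le e_0\le2g+4A^2$, induction gives $\alpha_p\le2g+4A^22^{-p}$. For $2^p\le t<2^{p+1}$ it follows that $e_t\le2g+8A^2/t$. □

### 4.3 Remarks

(a) By continuity, (4.1) extends to infinite sums with $U<\infty$. If $z^*$ itself has such a representation, then $\|z_t-z^*\|^2\le\gamma U^2/t$.

(b) The weights in (4.1) are optimal up to the factor $i^{5/2}$. Take orthonormal generators, $b=u=a_i$ with $i\ge2$, and $t=2^{i-1}-1$. Then $z_t=0$ and the squared error is $1$. So weights $\omega_i$ can replace $i^{5/2}2^{i/2}$ in a bound of the form (4.1) only if $\gamma\omega_i^2\ge2^{i-1}-1$.

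(c) Suppose that $z^*=\sum\beta_ia_i$ with $0\le\beta_i\le2^{-\nu i}$, where $0<\nu<1/2$. The nonpositive numbers $\beta_i(y^*,a_i)$ sum to zero, so all of them vanish. Hence $g=\|z^*-u\|^2$ for each partial sum $u$. Truncating at $i\le1+\log_2t$, we find that the original CD Algorithm satisfies

$$\|z_t-z^*\|^2=O(t^{-2\nu}\log^5t).$$

For orthonormal generators and $\beta_i=2^{-\nu i}$, the generators not yet used force a squared error of order at least $t^{-2\nu}$. On this class, therefore, non-orthogonality costs at most a logarithmic factor.

## 5. The Subspace Case

Let the $C_i$ be closed subspaces, and let $P_i$ be the orthogonal projection on $C_i^\perp$. Without scaling, the algorithm reduces to $y_t=P_{\sigma(t)}y_{t-1}$. Theorem 4.1 gives strong convergence of these products for every balanced order satisfying (3.11).

For $\sigma=\phi$, convergence is the result of [5, Remark 3.2]. The recursion used there also leads to an error bound with no logarithmic factor.

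**Proposition 5.1.** *Let the $C_i$ be closed subspaces, let $\sigma=\phi$, and omit all scaling steps. For $n\ge1$, $t\ge2^{n-1}$ and $u_i\in C_i$,*

$$\|z_t-z^*\|^2\le\Big\|z^*-\sum_{i\le n}u_i\Big\|^2+\sum_{i\le n}2^{i-n}\|u_i\|^2. \tag{5.1}$$

*Proof.* Put $T_0=I$ and $T_n=T_{n-1}P_nT_{n-1}$. These operators are selfadjoint and positive semidefinite. Since $y_{2^{n-1}}=P_nT_{n-1}b$, we have $\|y_t\|^2\le(T_nb,b)$.

We prove by induction that, for all $y\in H$ and $u_i\in C_i$,

$$(T_ny,y)\le\Big\|y-\sum_{i\le n}u_i\Big\|^2+\sum_{i\le n}2^{i-n}\|u_i\|^2. \tag{5.2}$$

Then (5.1) follows on taking $y=b$ and subtracting $\|y^*\|^2$, because $y^*\perp C$.

The case $n=0$ is trivial. Assume (5.2) for $n$, and put

$$v=\sum_{i\le n}u_i,\qquad N=\sum_{i\le n}2^{i-n}\|u_i\|^2,\qquad p=T_ny,\qquad w=p+\tfrac12v.$$

Use $(T_n(w-y),w-y)\ge0$, and then (5.2) for $w$ and the vectors $u_i/2$. This gives

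$$2(p,w)-(p,y)\le(T_nw,w)\le\|p\|^2+N/4.$$

With $d=p-y+v$, this says that $(p,d)\le N/4$. Hence

$$\begin{aligned}(T_{n+1}y,y)=\|P_{n+1}p\|^2&\le\|p-u_{n+1}\|^2\\&=\|y-v-u_{n+1}\|^2+2(p,d)-2(u_{n+1},d)-\|d\|^2\\&\le\|y-v-u_{n+1}\|^2+N/2+\|u_{n+1}\|^2,\end{aligned}$$

which is (5.2) for $n+1$. □

## 6. An Example

With all scaling steps, the algorithm converges whenever each index recurs with bounded gaps [1, Remark 4.2(b)]. Without them, some restriction such as (3.11) is needed. For every $\eta>0$ we construct rays and a balanced order, with $m(t)=O((\log t)^{2+\eta})$, for which the algorithm without scaling does not converge in norm. The construction uses the familiar device of turning a vector through a right angle by many small projections; compare Kopecká and Paszkiewicz [12].

Let $M_j=\lceil j^{1+\eta}\rceil$ and $\theta_j=\pi/(2M_j)$. Choose $j_0\ge2$ so that $M_j\le2^{j-1}$ for $j\ge j_0$. Let $f_0,f_1,\ldots$ be orthonormal, and take $b=f_{j_0}$. The generators are $a_0=f_0$ and

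$$a_{j,l}=\sin(l\theta_j)f_j-\cos(l\theta_j)f_{j+1},\qquad j\ge j_0,\quad1\le l\le M_j.$$

Use $a_{j,l}$ at the times

$$4^j+(2l-1)2^j+k\,4^{j+2},\qquad k=0,1,2,\ldots. \tag{6.1}$$

These are odd multiples of $2^j$, and the first lies between $4^j$ and $2\cdot4^j$. Hence no two of the times (6.1) coincide. Use $a_0$ at all remaining times, which include every odd time.

This order is balanced, with $w_0=1$, $w_{j,l}=4^j$ and $\kappa=16$. Moreover,

$$m(t)\le1+\sum_{j\ge j_0,\ 4^j<t}M_j=O\big((\log t)^{2+\eta}\big).$$

Put $v_{j,l}=\cos(l\theta_j)f_j+\sin(l\theta_j)f_{j+1}$, so that $b=v_{j_0,0}$ and $v_{j,M_j}=v_{j+1,0}$. The first uses of the $a_{j,l}$ occur in lexicographic order. By Remark 2.1(a) and induction on $t$, the iterations act as follows.

- A use of $a_0$ changes nothing, since the residual is orthogonal to $f_0$.
- The first use of $a_{j,l}$ changes a residual $\varrho\,v_{j,l-1}$, with $\varrho>0$, into $\varrho\cos\theta_j\,v_{j,l}$. Indeed, $(v_{j,l-1},a_{j,l})=\sin\theta_j>0$.
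- A later use of $a_{j,l}$ occurs after time $4^{j+2}$. The residual then lies in the span of the $f_k$ with $k\ge j+2$. It is orthogonal to $a_{j,l}$, so $c_t=0$.

Thus $y_t$ tends weakly to zero. On the other hand, $\sum_jM_j\theta_j^2<\infty$, so

$$\|y_t\|\ge\prod_{j\ge j_0}(\cos\theta_j)^{M_j}>0.$$

Hence $\{y_t\}$ does not converge in norm.

For balanced orders with $m(t)=O((\log t)^s)$, convergence without scaling therefore always holds when $s\le1$, and can fail when $s>2$. The range $1<s\le2$ is not settled here.
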